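# Jarratt's Node 2/3 Is the Exact Limit of the Majorant Principle for Newton–Jarratt-like Methods with Accelerators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Newton–Jarratt-like method of order $2m+1$ evaluates a second derivative operator at two thirds of the Newton step. Any node $\theta>0$ gives the same order, so we ask what the value $2/3$ achieves. We consider two-Jacobian methods with arbitrary power series as accelerators. We determine exactly when their steps and residuals are bounded by those of the same method applied to a scalar majorant. The accelerators must have nonnegative, nonincreasing coefficients. The node must satisfy $\theta\le 2/3$ if at least four derivatives are majorized, and $\theta\le 1/2$ if three are. No node works with two. For the method of order $2m+1$, this gives attained error bounds and the optimal constant $3-2\sqrt2$ in Smale's criterion, for every $m$. With any node above $2/3$, that method lands on the wrong zero of some polynomial majorant. On positive polynomial systems with a positive least solution, the admissible methods converge monotonically from zero, and $2/3$ is the fastest admissible node. For quadratic systems with a suitable weight vector, we find the exact worst-case contraction factor of the method of order $2m+1$.

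**Keywords:** Newton–Jarratt-like methods; majorant principle; semi-local convergence; positive polynomial systems

**MSC:** 65H10; 65J15; 47J25

## 1. Introduction

Let $B_0$ and $B$ be Banach spaces, let $D\subset B_0$ be open, and let $F:D\to B$ be differentiable. For the equation

$$F(x)=0,\tag{1}$$

Sharma and Kumar [1] proposed a method of order $2m+1$ that needs one factorization per iteration. Argyros, Shakhno and Shakhov [2] studied its local and semi-local convergence. With $x=x_n$, $u=-F'(x)^{-1}F(x)$ and $A=F'(x)^{-1}F'(x+\frac23u)$, it reads

$$\begin{aligned}
y^{(1)}&=x+u+\tfrac34(I-A)u,\\
y^{(j)}&=y^{(j-1)}-\tfrac12(5I-3A)F'(x)^{-1}F(y^{(j-1)}),\quad j=2,\dots,m,\\
x_{n+1}&=y^{(m)}.
\end{aligned}\tag{2}$$

The node $2/3$ comes from Jarratt's method [3], where it raises the order from three to four. In (2), however, $y^{(1)}$ has only order three. To isolate the role of the node, we study the class

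$$\begin{aligned}
Z&=\theta^{-1}\big(I-F'(x)^{-1}F'(x+\theta u)\big),\\
y^{(1)}&=x+u+\tfrac12V(Z)Zu,\\
y^{(j)}&=y^{(j-1)}-E(Z)F'(x)^{-1}F(y^{(j-1)}),\quad j=2,\dots,m,\\
x_{n+1}&=y^{(m)}.
\end{aligned}\tag{3}$$

Here $\theta>0$ and $m\ge1$. The *accelerators* $V(z)=\sum v_kz^k$ and $E(z)=\sum e_kz^k$ are real power series with positive radii of convergence and $v_0=e_0=1$. If $m=1$, we set $E=1$. An iteration that reaches a zero of $F$ stays there. The class includes the following methods.

| Method | $\theta$ | $V(z)$ | $E(z)$ |
|---|---|---|---|
| Method (2) | $2/3$ | $1$ | $1+z$ |
| Jarratt [3] ($m=1$); Cordero et al. [4] ($m=2$) | $2/3$ | $1/(1-z)$ | $1/(1-z)$ if $m=2$ |
| Montazeri et al. [5] | $2/3$ | $1+z$ | $1+z$ |
| Sharma–Guha–Sharma [6] ($m=1$) | $2/3$ | $1+z/(1-2z/3)$ | |
| Midpoint ($m=1$) | $1/2$ | $1/(1-z/2)$ | |
| Trapezoidal [7] ($m=1$) | $1$ | $1/(1-z/2)$ | |

Kantorovich's majorant principle [8] bounds Newton's iterates for $F$ by Newton's iterates for a scalar function. It yields the optimal constant in Smale's criterion [9]. It extends to majorants of higher derivatives [10] and to Halley's method [11]. Individual Jarratt-type methods have been analysed through auxiliary polynomials or recurrence relations, with sufficient conditions specific to each method [12–14]. The node already appears as a parameter in [13].

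A second tradition concerns monotone convergence [15, Chapter 13]. Newton's method converges from zero to the least solution of a positive polynomial system. For quadratic systems it halves the error in suitable weighted norms [16,17].

**Motivation**

(P₁) The order of (2) does not explain the choice of its node.

(P₂) We know of no characterization of the methods (3) that obey the majorant principle. The majorizing sequences in [2] cannot replace it (Remark 2).

(P₃) The results in [1,2] do not say which solution is found from a distant starting point, or how fast a singular solution is approached.

**Novelty**

(P₁)′ For $V=1$ and $E=1+z$, the method converges to the solution located by every fourth-order majorant if and only if $\theta\le2/3$. The same threshold governs convergence on all positive systems (Corollary 2).

(P₂)′ Theorem 1 gives necessary and sufficient conditions on $\theta$, $V$ and $E$ for the majorant principle of Definition 1, for every number $r\ge2$ of majorized derivatives. With $r=4$, all methods in the table satisfy them except the trapezoidal one.

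(P₃)′ On positive systems with a positive least solution, these methods converge monotonically from zero, and Jarratt's node and weight are the fastest choice (Theorem 2). For quadratic systems in the weighted norms above, (2) replaces Newton's factor $1/2$ by an exact factor $\rho_m\le12/(9m+23)$ (Theorem 3).

Section 2 contains the basic identities and the local order. Section 3 treats semi-local convergence, and Section 4 treats positive systems. Examples and conclusions follow in Sections 5 and 6.

## 2. Local Convergence

Within one iteration of (3), put

$$J=F'(x),\quad N=x+u,\quad P=J+\theta^{-1}\big(F'(x+\theta u)-J\big)=J(I-Z),\quad Q=\tfrac12(P-J)u.$$

Then $N$ is the Newton point, $P$ estimates $F'(N)$, and $Q$ estimates $F(N)$. Every step after $N$ has the form

$$y\mapsto y+d,\qquad d=-W(Z)J^{-1}q.\tag{4}$$

The first step has $(y,q,W)=(N,Q,V)$. The others have $q=F(y)$ and $W=E$. For an accelerator $W=\sum w_kz^k$, define

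$$\widehat W(z)=1-(1-z)W(z)=\sum_{k\ge1}(w_{k-1}-w_k)z^k.$$

We call $W$ *admissible* if $1=w_0\ge w_1\ge\dots\ge0$. This means that both $W$ and $\widehat W$ have nonnegative coefficients.

**Lemma 1.** *Suppose that the iteration is defined and that $F$ is $C^r$, $r\ge2$, along the segments involved. Then*

$$F(y+d)=\big(F(y)-q\big)+\widehat W\big((J-P)J^{-1}\big)q+\big(F'(y)-P\big)d+\int_0^1(1-s)F''(y+sd)d^2\,ds\tag{5}$$

*and*

$$F(N)-Q=\sum_{k=3}^{r-1}\frac{1-\frac k2\theta^{k-2}}{k!}F^{(k)}(x)u^k+\int_0^\infty K_r(s)F^{(r)}(x+su)u^r\,ds,\tag{6}$$

*where, with $(\theta-s)_+^0$ denoting the indicator of $s<\theta$,*

$$K_r(s)=\frac{(1-s)_+^{r-1}}{(r-1)!}-\frac{(\theta-s)_+^{r-2}}{2\theta\,(r-2)!}.$$

*If $r\ge3$, then also*

$$F'(N)-P=\int_0^\infty L(s)F'''(x+su)u^2\,ds,\qquad L(s)=(1-s)_+-(1-s/\theta)_+.\tag{7}$$

*For $\theta\le2/3$, we have $L\ge0$, $K_4\ge0$ and $1-\frac32\theta\ge0$. Moreover, $K_3\ge0$ if and only if $\theta\le1/2$, and $K_2$ always changes sign.*

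**Proof.** We have $q+Pd=J\widehat W(Z)J^{-1}q$ and $JZJ^{-1}=(J-P)J^{-1}$. Thus (5) is Taylor's formula at $y$. Formulas (6) and (7) follow by expanding at $x$ with integral remainders and using $F(x)+Ju=0$.

Clearly $L\ge0$ for $\theta\le1$. The function $K_4(s)=\frac16(1-s)_+^3-\frac\theta4(1-s/\theta)_+^2$ is nonincreasing in $\theta$. For $\theta=2/3$, it equals $s^2(3-4s)/24\ge0$ on $[0,2/3]$, and it is nonnegative beyond.

Next, $K_3(s)=\frac s2(\theta^{-1}-2+s)$ for $s\le\min\{1,\theta\}$, and $K_3(s)\ge0$ for $s\ge\theta$. Finally, $K_2$ has integral zero and does not vanish almost everywhere. □

**Proposition 1.** *Let $F$ be $C^3$ near a solution $x^*$ with $F'(x^*)$ invertible. If $e_1=1$ or $m=1$, then (3) has order at least $2m+1$ for every $\theta>0$.*

**Proof.** Put $h=\|x-x^*\|$. Then $u$ and $Z$ are $O(h)$, and $Q=O(h^2)$. By (6) and (7), $F(N)-Q=O(h^3)$ and $F'(N)-P=O(h^2)$. Since $\widehat V(0)=0$, formula (5) gives $F(y^{(1)})=O(h^3)$.

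In the later steps, $F'(y)-P=O(h^2)$ and $\widehat E(z)=O(z^2)$. By (5), each of them multiplies the residual by $O(h^2)$. □

**Remark 1.** For $\theta=2/3$, (6) is the remainder of the two-point Radau rule, so $Q=F(N)$ when $F$ is cubic. The point $y^{(1)}$ of (2) then equals the second frozen Newton iterate. This accounts for the identical second-step errors in Table 4 of [2].

## 3. Semi-Local Convergence

Let $S[x_0,t]$ denote a closed ball, and fix an integer $r\ge2$. Suppose:

(H₁) $f\in C^r[0,T)$ satisfies $f(0)>0$, $f'(0)\ge-1$ and $f^{(k)}(0)\ge0$ for $2\le k\le r$. The derivative $f^{(r)}$ is nondecreasing, and $f$ has a smallest zero $t^*\in(0,T)$.

(H₂) $F\in C^r(D)$, $S[x_0,t^*]\subset D$, and some invertible $M\in L(B_0,B)$ satisfies

$$\|M^{-1}F(x_0)\|\le f(0),\qquad \|M^{-1}F'(x_0)-I\|\le1+f'(0),$$

$$\|M^{-1}F^{(k)}(x_0)\|\le f^{(k)}(0)\quad(2\le k<r).$$

(H₃) $\|M^{-1}F^{(r)}(x)\|\le f^{(r)}(\|x-x_0\|)$ for $x\in S[x_0,t^*]$.

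Conditions of this type are used for Newton's method in [10], and the free operator $M$ is taken from [2]. List the points produced by (3) as

$$(p_0,p_1,p_2,\dots)=(x_0,N_0,y_0^{(1)},\dots,y_0^{(m)}=x_1,N_1,y_1^{(1)},\dots).$$

Let $\bar p_i$ and $t_n$ be the counterparts of $p_i$ and $x_n$ when the same method is applied to $f$ from $t_0=0$.

**Definition 1.** Method (3) obeys the *majorant principle of order $r$* if, whenever (H₁)–(H₃) hold, both iterations are defined and, for all $i$,

$$\|p_{i+1}-p_i\|\le\bar p_{i+1}-\bar p_i,\qquad\|M^{-1}F(p_i)\|\le f(\bar p_i),\qquad\bar p_i\le t^*.\tag{8}$$

**Theorem 1.** *Method (3) obeys the majorant principle of order $r$ if and only if $V$ and $E$ are admissible and*

$$r\ge4\ \text{ and }\ \theta\le\tfrac23,\qquad\text{or}\qquad r=3\ \text{ and }\ \theta\le\tfrac12.$$

*In that case, under (H₁)–(H₃), $t_n$ increases to $t^*$ and $x_n$ converges to a solution $x^*\in S[x_0,t^*]$ of (1), with*

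$$\|x^*-x_n\|\le t^*-t_n.\tag{9}$$

*For each $f$, some $F$ gives equality in (9) for all $n$.*

**Proof.** *Sufficiency.* Replacing $F$ by $M^{-1}F$ does not change the iterates, so we take $M=I$. Integrating (H₃) along segments from $x_0$ gives, for $\|x-x_0\|\le t\le t^*$,

$$\|F^{(k)}(x)\|\le f^{(k)}(t)\quad(2\le k\le r),\qquad\|F'(x)-I\|\le1+f'(t).\tag{10}$$

We may therefore assume $r\in\{3,4\}$. The function $f$ is convex, so $f'<0$ on $[0,t^*)$.

Suppose that $x=x_n$ and $t=t_n$ satisfy $\|x-x_0\|\le t\le t^*$ and $\|F(x)\|\le f(t)$. If $t=t^*$, both iterations have stopped. Let $t<t^*$, and mark the scalar quantities with a bar.

The Banach lemma gives $\|J^{-1}\|\le1/|\bar J|$, so $\|u\|\le\bar u$. Convexity gives $\bar N\le t^*$. From $P-J=\theta^{-1}\int_0^\theta F''(x+su)u\,ds$ and (10), we obtain

$$\|P-J\|\le\bar P-\bar J,\quad\|Z\|\le\bar Z,\quad\|(J-P)J^{-1}\|\le\bar Z,\quad\|Q\|\le\bar Q.$$

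All weights in (6) and (7) are nonnegative by Lemma 1. Hence (10) also yields

$$\|F(N)-Q\|\le f(\bar N)-\bar Q,\qquad\|F'(N)-P\|\le f'(\bar N)-\bar P.$$

We have $f'(\bar N)<0$. This is clear if $\bar N<t^*$, and otherwise $f$ is affine on $[t,t^*]$. Thus $\bar J(1-\bar Z)=\bar P\le f'(\bar N)<0$. It follows that $\bar Z<1$, so all the series converge.

We have shown that the following bounds hold before the first step (4):

$$\begin{gathered}
\|y-x_0\|\le\bar y\le t^*,\qquad\|q\|\le\bar q,\\
\|F(y)-q\|\le f(\bar y)-\bar q,\qquad\|F'(y)-P\|\le f'(\bar y)-\bar P.
\end{gathered}\tag{11}$$

Assume (11) before any step. Since $0\le w_k\le1$,

$$\|d\|\le\bar d\le\frac{\bar q}{|\bar J|(1-\bar Z)}\le\frac{f(\bar y)}{|\bar P|}\le t^*-\bar y.$$

The last inequality holds because $\bar P\le f'\le0$ on $[\bar y,t^*]$.

The coefficients of $\widehat W$ are nonnegative, so each term of (5) is bounded in norm by its scalar counterpart. Thus $\|F(y+d)\|\le f(\bar y+\bar d)$. By (10), we also have $\|F'(y+d)-F'(y)\|\le f'(\bar y+\bar d)-f'(\bar y)$. Hence (11) holds before the next step, and (8) follows by induction.

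Since $|f'|\le1$ on $[0,t^*]$, we have $t_{n+1}-t_n\ge f(t_n)$, so $t_n\to t^*$. By (8), $\{x_n\}$ is a Cauchy sequence, and its limit satisfies (1) and (9). Equality holds for $F=f$ and $M=-1$, with $f$ extended to the left of zero by its Taylor polynomial of degree $r$.

*Necessity of the conditions on $\theta$ and $r$.* Take $x_0=0$, $M=-1$ and $F(x)=1-x+\delta g(x)$ on $\mathbb R$, where $g(0)=g'(0)=0$. As $\delta\downarrow0$, (5) gives

$$F(y^{(1)})=F(N)-Q+O(\delta^2)=\delta\Big(g(1)-\frac{g'(\theta)}{2\theta}\Big)+O(\delta^2).\tag{12}$$

For $g(x)=x^3$ and $f=F$, the hypotheses hold for every $r$ when $\delta$ is small. By (8), $f(y^{(1)})\ge0$. Hence $\theta\le2/3$.

Now let $r\in\{2,3\}$ and $f(t)=1-t+\delta t^r/r!$. Let $g^{(k)}(0)=0$ for $k<r$, and let $g^{(r)}=\varphi$ be any continuous function with $|\varphi|\le1$. Then (6), (8) and (12) give $|\int K_r\varphi|\le\int K_r$. Taking the supremum over $\varphi$ shows that $K_r\ge0$ almost everywhere. By Lemma 1, $r=3$ and $\theta\le1/2$.

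*Necessity of admissibility.* We use a system indexed by trees, in the spirit of Butcher's test equations [18]. Let $\mathcal T$ be the set of formal products of one symbol $b$ under a commutative, nonassociative multiplication $*$. Each element other than $b$ is the product of a unique unordered pair.

Extend $*$ bilinearly to $\ell^1(\mathcal T)$, and let $\sigma(x)$ be the sum of the coordinates of $x$. Then

$$\|x*y\|\le\|x\|\,\|y\|,\qquad\sigma(x*y)=\sigma(x)\sigma(y).$$

For small $\eta>0$, the pair

$$F(x)=\eta b-x+x*x,\qquad f(t)=\eta-t+t^2$$

satisfies (H₁)–(H₃) for every $r$, with $x_0=0$ and $M=-I$.

Write $Ux=b*x$. In the first iteration, $u=\eta b$, $Z=2\eta U$ and $\bar Z=2\eta$. Since $\sigma\circ F=f\circ\sigma$, the functional $\sigma$ maps every step and residual of this iteration to its scalar counterpart. By (8), each such vector $\xi$ satisfies $\|\xi\|\le\sigma(\xi)$. Therefore all its coordinates are nonnegative.

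If $x_b=\eta$ and $\tau\in\mathcal T\setminus\{b\}$, then

$$F(x)_{U\tau}=2\eta x_\tau-x_{U\tau}.\tag{13}$$

With $a=b*b$, we have

$$y^{(1)}-N=\eta^2\sum_{k\ge0}(2\eta)^kv_k\,U^ka.$$

Hence $v_k\ge0$. By (13), the coordinate of $F(y^{(1)})$ at $U^{k+1}a$ is $\eta^2(2\eta)^{k+1}(v_k-v_{k+1})$. So $V$ is admissible.

Let $m\ge2$ and $c=a*a$. Neither $b$ nor $c$ lies in $U\mathcal T$. The residual $F(y^{(1)})$ has coordinate $\eta^4$ at $c$, and coordinate zero at $b$ and at $U^kc$ for $k\ge1$. Consequently $y^{(2)}_b=\eta$, and both $y^{(2)}-y^{(1)}$ and $y^{(2)}$ have coordinate $\eta^4(2\eta)^ke_k$ at $U^kc$. Thus $e_k\ge0$. Applying (13) to $y^{(2)}$ gives $e_k\ge e_{k+1}$. □

**Corollary 1.** *Let $\beta,\gamma>0$, let $F$ be analytic for $\|x-x_0\|<1/\gamma$, and let $F'(x_0)$ be invertible. Suppose that*

$$\|F'(x_0)^{-1}F(x_0)\|\le\beta,\quad\|F'(x_0)^{-1}F^{(k)}(x_0)\|\le k!\,\gamma^{k-1}\ \ (k\ge2),\quad\beta\gamma\le3-2\sqrt2.$$

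*Then (3) converges to a solution for all $m$, all admissible $V,E$ and all $\theta\le2/3$. The constant cannot be increased.*

**Proof.** Apply Theorem 1 with $r=4$, $M=F'(x_0)$ and the majorant $f(t)=\beta-t+\gamma t^2/(1-\gamma t)$ of [9]. If $\beta\gamma>3-2\sqrt2$, then $F=f$ has no zero in $(-1/\gamma,1/\gamma)$. □

Above the node $2/3$, convergence to the solution located by the majorant can also fail.

**Proposition 2.** *Let $\theta>2/3$, and assume $V=1$ if $\theta>1$. There is a polynomial $f(t)=1-t+\sum_{k\ge3}c_kt^k$, with $c_k\ge0$ and two simple positive zeros $t^*<t^{**}$, for which (3) started at zero gives $y^{(1)}=t^{**}$.*

**Proof.** First let $\theta\le1$, and take $f_c(t)=1-t+\delta t^3+ct^k$. Then $y^{(1)}$ equals

$$y(c)=1+\tfrac12zV(z),\qquad z=3\theta\delta+ck\theta^{k-2}.$$

By (12), we can fix a small $\delta>0$ with $y(0)>1$ and $f_0(y(0))<0$. Choose $s\in(1,y(0))$ with $f_0(s)<0$, and put $c^*=|f_0(s)|s^{-k}$.

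As $k\to\infty$, $y(c)\to y(0)$ uniformly on $[0,c^*]$, and so $f_{c^*}(y(c^*))\to+\infty$. For large $k$, some $c\in(0,c^*)$ therefore satisfies $f_c(y(c))=0$, $y(c)>s$ and $f_c(s)<0$. By strict convexity, $y(c)$ is the larger of two simple zeros.

Now let $\theta>1$. Take $f_c(t)=1-t+ct^6$ with $0<c\le c^*=5^5/6^6$. Then $t^*\le6/5$, and $f_{c^*}$ has a double zero at $6/5$. Since $(6/5)^6<3$,

$$t^*=1+c\,(t^*)^6<1+3\theta^4c=y(c).$$

In particular, $f_{c^*}(y(c^*))>0$. By (12), $f_c(y(c))<0$ for small $c$. At an intermediate value, $y(c)$ is a zero larger than $t^*$. □

**Remark 2.** In the recursion (27) of [2], put $\delta_n=b_n^{(0)}-\alpha_n^{(0)}$. The next three increments are at least $\delta_n/2$, $\delta_n/4$ and $\delta_n/2$. For $m\ge3$, it follows that $\delta_{n+1}\ge\frac23(\frac54+\frac12)\delta_n=\frac76\delta_n$. The boundedness hypothesis imposed there can then hold only if $F(x_0)=0$.

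## 4. Global Convergence for Positive Systems

Inequalities in this section are componentwise. By a *positive system* we mean an equation $x=G(x)$ in $\mathbb R^\ell$ such that:

(G₁) The components of $G$ are polynomials with nonnegative coefficients.

(G₂) A nonnegative solution exists, and the least one, $\mu$, has positive components.

Set $F(x)=G(x)-x$ and $x_0=0$. The matrix $F'(\mu)$ may be singular.

Let $\mathcal N$ be Newton's map. We use the following result of Esparza, Kiefer and Luttenberger [16, Theorem 4.1]. Under (G₁) and (G₂), the iterates $\nu_i=\mathcal N^i(0)$ exist and increase to $\mu$. Moreover, $F(\nu_i)\ge0$, and $G'(\nu_i)$ has spectral radius less than one.

We also use the monotonicity of Newton's map (cf. [16, Lemma 4.9]):

$$0\le y\le\tilde y\le\nu_i,\quad F(\tilde y)\ge0\quad\Longrightarrow\quad\mathcal N(y)\le\mathcal N(\tilde y).\tag{14}$$

Indeed, $\mathcal N(\tilde y)\ge\tilde y+(I-G'(y))^{-1}F(\tilde y)$ and $F(\tilde y)\ge F(y)+F'(y)(\tilde y-y)$.

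**Theorem 2.** *Assume (G₁) and (G₂). Let $\theta\le2/3$, and let $V,E$ be admissible.*

*(a) Method (3) is defined, $F(p_i)\ge0$, and the points $p_i$ increase to $\mu$. Moreover, $x_n\ge\nu_n$.*

*(b) Let $\tilde x_n$ be generated from zero with $\theta\le\tilde\theta\le2/3$, $\tilde m\ge m$, and admissible accelerators satisfying $\tilde v_k\ge v_k$ and $\tilde e_k\ge e_k$. Then $x_n\le\tilde x_n\le\mu$ for all $n$.*

*In particular, for fixed $m$, the choice $\theta=2/3$ with accelerators $1/(1-z)$ minimizes every component of every error among these methods.*

**Proof.** (a) We prove by induction that the points increase, with $p_i\le\nu_i$ and $F(p_i)\ge0$. Let $x=p_i$ begin an iteration. Put $R=-J^{-1}=(I-G'(x))^{-1}\ge0$. Then $u=RF(x)\ge0$, and $N\le\nu_{i+1}$ by (14).

Derivatives of $F$ of order at least two are nonnegative at nonnegative points. Lemma 1 with $r=4$ therefore gives

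$$0\le Q\le F(N),\qquad J\le P\le F'(N).$$

Put $H=P-J\ge0$, so that $Z=RH$. Since $0\le I+P\le G'(\nu_{i+1})$, we have $(-P)^{-1}\ge0$. The splitting $-P=R^{-1}-H$ is regular, so $Z$ has spectral radius less than one [15, Section 2.4]. For admissible $W$, it follows that

$$0\le W(Z)R\le\sum_{k\ge0}Z^kR=(-P)^{-1}.$$

Consider a step (4) with $N\le y\le\nu_l$ and $0\le q\le F(y)$. Then

$$0\le d\le(-P)^{-1}F(y)\le(I-G'(y))^{-1}F(y).$$

Hence $y+d\le\mathcal N(y)\le\nu_{l+1}$. Since $(J-P)J^{-1}=HR\ge0$, every term of (5) is nonnegative, and $F(y+d)\ge0$. This completes the induction.

Finally, $x_{n+1}\ge\mathcal N(x_n)$ and (14) give $x_n\ge\nu_n$. Thus the points converge to $\mu$.

(b) Assume $x=x_n\le\tilde x=\tilde x_n$. Then $R\le\tilde R$, and $N\le\tilde N$ by (14). Regard $P$ and $Q$ as functions of independent variables $0\le x\le N$:

$$\begin{aligned}
P&=F'(x)+\sum_{k\ge1}\theta^{k-1}\frac{F^{(k+1)}(x)(N-x)^k}{k!},\\
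Q&=F(x)+F'(x)(N-x)+\sum_{k\ge2}\frac k2\theta^{k-2}\frac{F^{(k)}(x)(N-x)^k}{k!}.
\end{aligned}$$

Each has the form $\sum_k\omega_k\Phi^{(k)}(x)(N-x)^k/k!$, with $\Phi=F'$ or $\Phi=F$. Because $\theta\le2/3$, in both cases $1=\omega_0=\omega_1\ge\omega_2\ge\cdots$. The derivative with respect to $x$ is therefore

$$\sum_{k\ge1}(\omega_k-\omega_{k+1})\frac{\Phi^{(k+1)}(x)(N-x)^k}{k!}\ge0.$$

Both expressions are also nondecreasing in $\theta$. Moreover, $P$ is nondecreasing in $N$, and $\partial Q/\partial N\ge P$. Increasing first $N$, then $x$, then $\theta$, we obtain

$$\tilde P\ge P,\qquad\tilde Q\ge Q+P(\tilde N-N).\tag{15}$$

Let $\Sigma_k=(I+Z+\dots+Z^k)R$ and $\Sigma_{-1}=0$. Then $I+P\Sigma_{k-1}=(HR)^k\ge0$ and $I+RP=Z$, and likewise with tildes. By induction,

$$\begin{aligned}
\tilde\Sigma_k&=\tilde\Sigma_{k-1}+\tilde R(I+\tilde P\tilde\Sigma_{k-1})
\ge\tilde\Sigma_{k-1}+R(I+P\tilde\Sigma_{k-1})\\
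&=R+Z\tilde\Sigma_{k-1}\ge\Sigma_k.
\end{aligned}$$

Summation by parts writes each partial sum of $W(Z)R$ as a nonnegative combination of the $\Sigma_k$. Hence

$$W(Z)R\le W(\tilde Z)\tilde R\le\tilde W(\tilde Z)\tilde R.$$

Now compare two corresponding steps (4) for which $\tilde y\ge y$ and $\tilde q\ge q+P(\tilde y-y)$. Since $\tilde q\ge0$,

$$(\tilde y+\tilde d)-(y+d)\ge\big(I+W(Z)RP\big)(\tilde y-y)=\widehat W(Z)(\tilde y-y)\ge0.$$

The condition on $\tilde q$ holds in the first step by (15). In later steps it follows from $F(\tilde y)\ge F(y)+F'(y)(\tilde y-y)$ and $F'(y)\ge P$. Any additional steps increase $\tilde y$, by (a). Thus $x_{n+1}\le\tilde x_{n+1}$. □

**Corollary 2.** *Let $V=1$, $E=1+z$, $m\ge2$ and $\theta>0$, so that (3) has order at least $2m+1$. The following are equivalent:*

*(i) $\theta\le2/3$.*

*(ii) Whenever (H₁)–(H₃) hold with $r=4$, the method converges to a solution in $S[x_0,t^*]$.*

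*(iii) For every positive system, the method converges from zero to $\mu$.*

*Among these nodes, $\theta=2/3$ gives the smallest errors on every positive system.*

**Proof.** Theorems 1 and 2 show that (i) implies the other assertions. For $\theta>2/3$, the polynomial of Proposition 2 violates (ii) with $F=f$, and (iii) with $G(t)=f(t)+t$. □

For quadratic systems, the scalar double root turns out to be the worst case from the first iteration on. The starting inequality (16) below comes from the analysis of Newton's method in [16,17]. Asymptotic factors for unaccelerated frozen steps at singular roots go back to Kelley [19].

**Theorem 3.** *Assume (G₁) and (G₂), and let $G$ have degree at most two. Let $w$ have positive components and satisfy $G'(\mu)w\le w$. Put $\|x\|_w=\max_i|x_i|/w_i$ and*

$$\rho_1=\tfrac38,\qquad\rho_{j+1}=\rho_j-\tfrac34\rho_j^2.$$

*Then method (2), started at zero, satisfies*

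$$\|\mu-x_{n+1}\|_w\le\rho_m\|\mu-x_n\|_w\quad(n\ge0),\qquad\rho_m\le\frac{12}{9m+23}.$$

*The factor $\rho_m$ is attained at every iteration for $G(x)=(1+x^2)/2$.*

**Proof.** Let $C=\frac12G''$, $x=x_n$ and $\varepsilon=\mu-x$. We may assume $\varepsilon\ne0$ and rescale $w$ so that $\|\varepsilon\|_w=1$. Since $R^{-1}w=w-G'(\mu)w+2C(\varepsilon,w)$,

$$2RC(\varepsilon,w)\le w.\tag{16}$$

Also $\varepsilon=u+RC(\varepsilon,\varepsilon)$ and $Z=2RC(u,\cdot)$. Write a current point as $x+a$. An unaccelerated step leads to $x+b$, and an accelerated step to $x+a^+$, where

$$b=u+RC(a,a),\qquad a^+=b+2RC(u,b-a).$$

Below, $\alpha=\varepsilon_i/w_i$ and $\beta=\varepsilon_k/w_k$ lie in $[0,1]$, and $\alpha_s$ denotes $(\alpha-s)_+$.

*Unaccelerated step.* Suppose that $a\ge(\varepsilon-\rho w)_+$ with $0<\rho\le1$, and put $\lambda=\rho-\rho^2/2$. We claim that

$$\alpha\beta-\alpha_\rho\beta_\rho\le\lambda(\alpha+\beta).$$

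If $\alpha,\beta\ge\rho$, the left side equals $\rho(\alpha+\beta)-\rho^2$, and we use $\alpha+\beta\le2$. Otherwise it equals $\alpha\beta\le\frac\rho{1+\rho}(\alpha+\beta)$, and $\frac\rho{1+\rho}\le\lambda$.

Multiply by $w_iw_k$ and sum against the nonnegative coefficients of $C$. By (16),

$$\varepsilon-b=R\big[C(\varepsilon,\varepsilon)-C(a,a)\big]\le2\lambda RC(\varepsilon,w)\le\lambda w.\tag{17}$$

Taking $a=0$ and then $a=u$ gives $\mu-N\le w/2$ and $\mu-y^{(1)}\le\frac38w$.

*Accelerated step.* Let $x+a=y^{(j)}$ and $\varepsilon-a\le\rho w$, where $0<\rho\le1/2$. Define $\lambda$ as before, and put $\kappa=\rho-\frac34\rho^2$. By Theorem 2, $0\le u\le a\le b$. By (17), these vectors have the ordered lower bounds

$$(\varepsilon-w/2)_+\le(\varepsilon-\rho w)_+\le(\varepsilon-\lambda w)_+.$$

The vector $C(a,a)+2C(u,b-a)$ does not increase when we replace first $u$, then $a$, then $b$ by these bounds. As in (17), the estimate $\varepsilon-a^+\le\kappa w$ therefore follows from

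$$\alpha\beta-\alpha_\rho\beta_\rho-\alpha_{1/2}(\beta_\lambda-\beta_\rho)-\beta_{1/2}(\alpha_\lambda-\alpha_\rho)\le\kappa(\alpha+\beta).\tag{18}$$

Both sides of (18) are affine in each variable on $[\lambda,\rho]$. Two cases are thus enough.

If $\min\{\alpha,\beta\}\le\lambda$, the left side is at most $\alpha\beta\le\frac\lambda{1+\lambda}(\alpha+\beta)$. Since $\frac34\rho\le\lambda\le\frac12$, we have $\frac{\lambda^2}{1+\lambda}\ge\rho^2/4$. This is equivalent to $\frac\lambda{1+\lambda}\le\kappa$.

If $\alpha,\beta\ge\rho$, the left side is at most

$$\rho(\alpha+\beta)-\rho^2-\tfrac12\rho^2(\alpha+\beta-1)=\lambda(\alpha+\beta)-\tfrac12\rho^2\le\kappa(\alpha+\beta).$$

This proves (18), and induction gives $\mu-y^{(j)}\le\rho_jw$. The bound on $\rho_m$ follows from $1/\rho_{j+1}\ge1/\rho_j+3/4$.

For $G(x)=(1+x^2)/2$, we have $\alpha=\beta=1$, and (16)–(18) are equalities. □

**Remark 3.** A vector $w$ exists if $G'(\mu)$ is irreducible, because the spectral radius of $G'(\mu)=\lim G'(\nu_i)$ is at most one. For extinction probabilities of branching processes, with $G(\mathbf 1)\le\mathbf 1$ and all $\mu_i<1$, one can take $w=\mathbf 1-\mu$, as in [17]. Each factorization then gains at least $\log_2\frac{9m+23}{12}$ bits, compared with the one bit guaranteed for Newton's method.

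## 5. Numerical Examples

Both examples can be checked by hand.

**Example 1.** Consider the discrete integral equation of [2, Example 6], in any dimension $\ell$:

$$F_i(x)=x_i+\frac h2\sum_{j=1}^{\ell}g_{ij}(x_j+s_j+1)^3,\qquad g_{ij}=\min\{s_i,s_j\}\big(1-\max\{s_i,s_j\}\big).$$

Here $h=1/(\ell+1)$ and $s_i=ih$, and the starting point has components $s_i(s_i-1)$. We use the maximum norm and $M=I$. The identities

$$h\sum_jg_{ij}=\tfrac12s_i(1-s_i),\qquad h\sum_jg_{ij}s_j=\tfrac16s_i(1-s_i^2),$$

together with $1\le(1+s^2)^k\le1+(2^k-1)s$ on $[0,1]$, give

$$\|F(x_0)\|\le\tfrac3{16},\quad\|F'(x_0)-I\|\le\tfrac12,\quad\|F''(x_0)\|\le\tfrac47,\quad\|F'''\|\le\tfrac38.$$

The polynomial $f(t)=\frac3{16}-\frac12t+\frac27t^2+\frac1{16}t^3$ satisfies $f(0.7)=-0.0010625$. Thus (H₁)–(H₃) hold with $r=4$. By Theorem 1, method (2) converges for every $m$ and every mesh, with a bound (9) that does not depend on the mesh.

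**Example 2.** The positive system with

$$G(a,b,c)=\big(1,\ a^3,\ \tfrac{20}{81}b^2+c^2\big)$$

has the solutions $\mu=(1,1,\frac49)$ and $(1,1,\frac59)$. Take $V=1$, $E=1+z$ and $m=2$. Starting from zero, we obtain

$$y^{(1)}=\big(1,\tfrac32\theta,0\big),\qquad x_1=\big(1,1,\tfrac59\theta^2\big).$$

The point $y^{(1)}$ overshoots $\mu$ exactly when $\theta>2/3$. For $\theta=1$, the method stops at the larger solution after one iteration.

## 6. Conclusions

The node $2/3$ does not affect the guaranteed order of method (2). It is the largest node for which that method obeys the majorant principle, and the largest for which it finds the least solution of every positive system. On such systems it is also the fastest of the admissible nodes. Theorem 1 reduces the majorant principle for the whole class (3) to an inspection of the node and the accelerator coefficients.

The failure of the principle does not always imply divergence. We have shown convergence to a wrong solution only in the setting of Proposition 2. The best convergence criteria for (2) when only two or three derivatives are majorized are not determined here.

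## References

1. Sharma, J.R.; Kumar, S. A class of accurate Newton–Jarratt-like methods with applications to nonlinear models. *Comput. Appl. Math.* **2022**, *41*, 46.
2. Argyros, I.K.; Shakhno, S.; Shakhov, M. Extending the applicability of Newton-Jarratt-like methods with accelerators of order $2m+1$ for solving nonlinear systems. *Axioms* **2025**, *14*, 734.
3. Jarratt, P. Some fourth order multipoint iterative methods for solving equations. *Math. Comp.* **1966**, *20*, 434–437.
4. Cordero, A.; Hueso, J.L.; Martínez, E.; Torregrosa, J.R. A modified Newton-Jarratt's composition. *Numer. Algorithms* **2010**, *55*, 87–99.
5. Montazeri, H.; Soleymani, F.; Shateyi, S.; Motsa, S.S. On a new method for computing the numerical solution of systems of nonlinear equations. *J. Appl. Math.* **2012**, 751975.
6. Sharma, J.R.; Guha, R.K.; Sharma, R. An efficient fourth order weighted-Newton method for systems of nonlinear equations. *Numer. Algorithms* **2013**, *62*, 307–323.
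7. Weerakoon, S.; Fernando, T.G.I. A variant of Newton's method with accelerated third-order convergence. *Appl. Math. Lett.* **2000**, *13*, 87–93.
8. Kantorovich, L.V.; Akilov, G.P. *Functional Analysis*, 2nd ed.; Pergamon: Oxford, UK, 1982.
9. Wang, X.; Han, D. On dominating sequence method in the point estimate and Smale theorem. *Sci. China Ser. A* **1990**, *33*, 135–144.
10. Ezquerro, J.A.; Hernández-Verón, M.A. *Newton's Method: An Updated Approach of Kantorovich's Theory*; Birkhäuser: Cham, Switzerland, 2017.
11. Ling, Y.; Xu, X. On the semilocal convergence behavior for Halley's method. *Comput. Optim. Appl.* **2014**, *58*, 597–618.
12. Argyros, I.K.; Chen, D.; Qian, Q. The Jarratt method in Banach space setting. *J. Comput. Appl. Math.* **1994**, *51*, 103–106.
13. Ezquerro, J.A.; Hernández, M.A. Avoiding the computation of the second Fréchet-derivative in the convex acceleration of Newton's method. *J. Comput. Appl. Math.* **1998**, *96*, 1–12.
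14. Wang, X.; Kou, J.; Gu, C. Semilocal convergence of a sixth-order Jarratt method in Banach spaces. *Numer. Algorithms* **2011**, *57*, 441–456.
15. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
16. Esparza, J.; Kiefer, S.; Luttenberger, M. Computing the least fixed point of positive polynomial systems. *SIAM J. Comput.* **2010**, *39*, 2282–2335; arXiv:1001.0340.
17. Etessami, K.; Stewart, A.; Yannakakis, M. A polynomial time algorithm for computing extinction probabilities of multitype branching processes. *SIAM J. Comput.* **2017**, *46*, 1515–1553.
18. Butcher, J.C. An algebraic theory of integration methods. *Math. Comp.* **1972**, *26*, 79–106.
19. Kelley, C.T. A Shamanskii-like acceleration scheme for nonlinear equations at singular roots. *Math. Comp.* **1986**, *47*, 609–623.
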